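# Random Sampling and the Spanning Threshold of a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger proved that if an $m$-element matroid has packing number $k$, then sampling each element with probability $p\ge 18\ln m/(k\epsilon^2)$ is likely to scale the packing number, and the size of every quotient, by $(1\pm\epsilon)p$. We replace the logarithm by a parameter of the individual matroid. Let $k$ be the fractional packing number, let $p_c=1-e^{-\tau}$ be the sampling probability at which the sample contains one basis with probability $1/2$, and put $h=k\tau$. In rank $r$ we always have $1/2\le h\le\ln 2r$.

We show that the fractional packing number is scaled by $(1\pm\epsilon)p$ with probability $1-\delta$ once $\epsilon^2pk\ge 2h+3\ln(30(h+1)/\delta)$. For fixed $\epsilon$ and $\delta<1/2$, this is within a constant factor of optimal for every matroid.

For the preservation of all quotients we find the asymptotically exact threshold, assuming $h\to\infty$ and $p,\epsilon\le1/2$. It lies where the relative entropy $D((1+\epsilon)p\,\|\,p)$ equals $\tau$. If in addition $p_c/p\to0$, the largest relative error of a quotient is $(1+o(1))\sqrt{2(1-p)p_c/p}$. Under the same assumptions this determines the accuracy of uniform cut sampling in every graph.

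## 1 Introduction

How large must a random sample be before it represents the whole? A sampling theorem usually answers this for the worst instance of a given size. We ask for the answer on each instance. For matroids, it turns out to depend on the weakest demand one could make of a sample: that it contain a basis.

### 1.1 Basis Packing

Let $M$ have $m$ elements, rank $r$ and fractional packing number $k$. Let $M(p)$ contain each element independently with probability $p$. Karger's main sampling theorem [Kar98, Theorem 4.1] says that $M(p)$ is likely to have packing number $(1\pm\epsilon)pk$ when $\epsilon^2pk\ge18\ln m$. The appendix of that paper replaces $\ln m$ by $\ln r$. A direct sum of $r$ equal parallel classes shows that $\ln r$ is needed in the worst case. For many matroids it is not needed.

Let $p_c=1-e^{-\tau}$ be the probability at which $M(p_c)$ contains a basis of $M$ with probability $1/2$, and let $h=k\tau$. Section 2 shows that $1/2\le h\le\ln2r$. In Section 3 we prove, for every matroid and all $p,\epsilon\in(0,1)$, that the fractional packing number of the sample lies outside $(1\pm\epsilon)pk$ with probability at most
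$$15(h+1)e^{h-\epsilon^2pk/2}+e^{-\epsilon^2pk/3}.$$
Thus $p=O(p_c/\epsilon^2)$ suffices for any fixed confidence, while $p\ge p_c$ is necessary for confidence $1/2$.

### 1.2 Quotients

A *quotient* is the complement of a closed set. In a graph it is a multiway cut. Karger obtains his theorem from the stronger statement that every quotient is sampled in nearly the right proportion [Kar98, Lemma 4.6].

In Section 4 we locate the threshold for this statement, including its leading constant. Suppose $h\to\infty$ and $p,\epsilon\le1/2$, and write $D=D((1+\epsilon)p\,\|\,p)$. The probability that all quotients have relative error less than $\epsilon$ tends to $1$ if $\liminf D/\tau>1$, and to $0$ if $\limsup D/\tau<1$. For small $p$ and $\epsilon$, the threshold is therefore
$$p=(2+o(1))\,p_c/\epsilon^2,$$
whatever the structure of the matroid. The assumption $h\to\infty$ cannot be dropped from the lower bound. Section 5 gives applications.

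### 1.3 Related Work

Polesskii [Pol90] determined the matroids least likely to retain a basis, given their rank and packing number. Quanrud [Qua24] extended quotient sampling to nonuniform probabilities and submodular functions, keeping a factor of $\log m$. If one may choose the elements and their weights, the logarithm can be removed for graphs [BSS12] and binary codes [BKMT26]. Those two results do not concern independent sampling.

The closest precedents for our upper bounds concern binary matroids and graphs. Samorodnitsky [Sam20] bounded the weight enumerator of a binary code in terms of its behavior under erasures; see also [HSS21]. With a union bound, this yields an estimate of our type for binary matroids, at a constant-factor loss in the sampling rate. For graphs, Karger [Kar20] compared the expected number of failed cuts with the probability of disconnection, and Easo, Severo and Tassion [EST25] derived cutset counts from percolation. Proposition 2.4 below is a comparison of this kind. Sharp thresholds for connectivity and for erasure decoding go back to [Mar74, TZ00].

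Our upper bounds apply to arbitrary matroids and have the sharp exponent. We know of no earlier version of the matching lower bound, Theorem 4.2, even for general graphs.

### 1.4 Preliminaries and Definitions

#### 1.4.1 Matroids

Throughout, $M$ has ground set $E$ and rank $r\ge1$. For $A\subseteq E$ put
$$\rho(A)=r-\operatorname{rk}A,\qquad N(A)=E-\operatorname{cl}A,\qquad n(A)=|N(A)|.$$
The quotients are the sets $N(A)$. A union of quotients is a quotient. The *corank* of a quotient $Q$ is $\operatorname{cr}Q=\rho(E-Q)$.

**Definition 1.1.** The *fractional packing number* of $S\subseteq E$ is
$$\nu(S)=\min_Q\frac{|S\cap Q|}{\operatorname{cr}Q},$$
where $Q$ ranges over the nonempty quotients of $M$. We put $k=\nu(E)$, and call a quotient attaining this minimum *sparsest*.

By Edmonds' theorem [Edm65], the maximum number of disjoint bases of $M$ in $S$ is $\lfloor\nu(S)\rfloor$. The definition gives
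$$n(A)\ge k\rho(A)\quad\text{for every }A.\tag{1}$$

#### 1.4.2 Sampling in Continuous Time

Give the elements independent exponential arrival times of mean $1$. Let $A_t$ be the set that has arrived by time $t$, so $A_t$ is distributed as $M(1-e^{-t})$. Write $\rho_t=\rho(A_t)$ and $n_t=n(A_t)$, and put
$$u(t)=\Pr[\rho_t>0],\qquad f(t)=\mathbb E\rho_t,\qquad \Phi(t)=\mathbb E\,2^{\rho_t}-1.$$
Thus $u\le f\le\Phi$. We set $u(t)=1$ for $t<0$.

**Definition 1.2.** The *spanning threshold* $\tau$ is given by $u(\tau)=1/2$. We put $h=k\tau$ and $p_c=1-e^{-\tau}$.

#### 1.4.3 Probabilistic Tools

Let $D(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$. For $a=(1\pm\epsilon)p\in(0,1)$ with $\epsilon<1$, we have $D(a\|p)\ge\epsilon^2p/3$, and $D(a\|p)\ge\epsilon^2p/2$ if $a<p$. If $p\le1/2$, we also have $D(a\|p)\le2\epsilon^2p$.

We use the Chernoff bound and the following standard facts; see [BLM13].

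- *Efron–Stein.* If $F$ is a function of independent variables and $F^{(e)}$ is its value after variable $e$ is resampled, then $\operatorname{Var}F\le\sum_e\mathbb E(F-F^{(e)})_+^2$.
- *Entropy duality.* For distributions $P,P'$ and a function $g$, $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}g-\ln\mathbb E_Pe^g$.
- *VC bounds.* A family of VC dimension at most $d$, where $d\ge1$, has at most $\sum_{i\le d}\binom{|S|}i$ traces on a set $S$. For independent random signs $\xi_e$, it satisfies $\mathbb E\max_Q|\sum_{e\in S\cap Q}\xi_e|=O(\sqrt{d|S|})$.

We also need the following bound.

**Lemma 1.3** (Klein and Rio [KR05, Theorem 1.1]). *Let $X_e$ be independent, and let $Z=\max_j\sum_eg_{j,e}(X_e)$, where $j$ ranges over a finite set and each $g_{j,e}(X_e)$ is centered with values in $[-1,1]$. Let $V$ be the largest variance of these sums. Then for $t>0$,*
$$\ln\mathbb Ee^{tZ}\le t\,\mathbb EZ+\tfrac t2(2\mathbb EZ+V)\left(\exp\left(\tfrac{e^{2t}-1}2\right)-1\right).$$

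Finally, multiplying the $i$th term by $z^{d-i}$ shows that for $\delta\ge0$ and $z\ge1$,
$$\sum_{i\le d}\binom ni\delta^i\le z^de^{\delta n/z}.\tag{2}$$

## 2 Existence of a Basis

Our upper bounds will first be expressed in terms of $\Phi$. This section shows that $\Phi$ becomes small shortly after $u$ does.

### 2.1 The Corank Process

The corank $\rho_t$ drops by one exactly when an element of $N(A_t)$ arrives. This happens at rate $n_t$. By (1),
$$f'(t)=-\mathbb En_t\le-kf(t).\tag{3}$$
Hence $u(t)\le re^{-kt}$ and $h\le\ln2r$. A spanning sample contains at least $\operatorname{cr}Q$ elements of a sparsest quotient $Q$, so Markov's inequality gives $u(t)\ge1-kt$ for $t\ge0$. Hence $h\ge1/2$.

Part (a) of the next lemma is a form of the classical comparison with parallel classes [Pol90, Kar98].

**Lemma 2.1.** *For $t,v\ge0$ and $x\ge1$:*

(a) $\mathbb Ex^{\rho_{t+v}}\le\mathbb E\,(1+(x-1)e^{-kv})^{\rho_t}$;

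(b) $\mathbb E\left[\mathbf 1_{\rho_{t+v}>0}\exp(vn_{t+v}/2)\right]\le\Phi(t)$.

*Proof.* For (a), put $x_s=1+(x-1)e^{-k(t+v-s)}$. Then
$$\frac d{ds}\mathbb Ex_s^{\rho_s}=\mathbb E\left[x_s^{\rho_s-1}(x_s-1)(k\rho_s-n_s)\right]\le0.$$
For (b), consider $(2^{\rho_s}-1)\exp(\frac12\int_t^sn_w\,dw)$ for $s\ge t$. Between jumps it grows at relative rate $n_s/2$. Jumps occur at rate $n_s$, and each at least halves it. It is therefore a supermartingale. Since $n_s$ is nonincreasing, its value at $s=t+v$ is at least the variable in (b). □

### 2.2 From Probabilities to Moments

**Lemma 2.2.** *For $0<t<t'$,*
$$f(t')\le\frac{u(t)}{(1-u(t))\ln(t'/t)}.$$

*Proof.* Resampling $e$ lowers $\rho_s$ only if $e\in N(A_s)$ and $e$ is then included. Efron–Stein and (3) give $\operatorname{Var}\rho_s\le(1-e^{-s})\mathbb En_s\le-sf'(s)$.

Cauchy–Schwarz gives $f(s)^2\le u(s)\mathbb E\rho_s^2$, so $\operatorname{Var}\rho_s\ge f(s)^2(1-u(s))/u(s)$. For $s\ge t$ it follows that
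$$\left(\frac1f\right)'(s)\ge\frac{1-u(s)}{s\,u(s)}\ge\frac{1-u(t)}{s\,u(t)}.$$
Integrate from $t$ to $t'$. □

The next proof is the standard comparison of a random-cluster measure with independent percolation [Gri06].

**Lemma 2.3.** *For $t>0$ and $x\ge1$, we have $\ln\mathbb Ex^{\rho_{xt}}\le f(t)\ln x$.*

*Proof.* Reweight the law of $A_{xt}$ in proportion to $x^\rho$, and let $\widetilde{\mathbb E}$ denote the resulting expectation. Convexity of $\lambda\mapsto\ln\mathbb Ee^{\lambda\rho_{xt}}$ gives $\ln\mathbb Ex^{\rho_{xt}}\le(\ln x)\widetilde{\mathbb E}\rho$.

Adding an element lowers $\rho$ by at most one. So under the reweighted law, the odds that an element is present, given all the others, are at least $(e^{xt}-1)/x\ge e^t-1$. Revealing the elements one at a time couples the reweighted sample so that it contains $A_t$. Thus $\widetilde{\mathbb E}\rho\le f(t)$. □

**Proposition 2.4.** *For every $s\ge0$, the quantity $\min\{1,\Phi(s)\}$ is at most each of*
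$$15(h+1)e^{h-ks}\qquad\text{and}\qquad4\,u\!\left(s-\frac{2+\ln(ks+1)}k\right).$$

*Proof.* Let $t\ge\tau$, and put $y=e^{2-k(s-t)}$ and $z=(kt+1)y$. We claim that
$$z\le1\quad\Longrightarrow\quad\Phi(s)\le4u(t)z.\tag{4}$$
Since $u(t)\le1/2$ and $\ln(1+1/(kt))\ge1/(kt+1)$, Lemma 2.2 gives $f(t+1/k)\le2u(t)(kt+1)$. If $z\le1$, then $(1+y)(t+1/k)\le t+2/k\le s$. Lemmas 2.1(a) and 2.3 now give
$$\mathbb E2^{\rho_s}\le\mathbb E(1+y)^{\rho_{t+2/k}}\le e^{yf(t+1/k)}\le e^{2u(t)z}\le1+4u(t)z.$$
This proves (4).

For the first bound take $t=\tau$; the bound exceeds $1$ if $z>1$. For the second take $t=s-(2+\ln(ks+1))/k$. The bound exceeds $1$ if $t<\tau$, and otherwise $z\le1$. □

Karger asked whether bases obey a 0–1 law [Kar98, Section 8]. When $h\to\infty$, the following gives one with window $kt=h\pm O(\ln h)$.

**Corollary 2.5.** *For $t>0$, we have $u(t)\le15(h+1)e^{h-kt}$ and $1-u(t)\le6he^{kt-h}$.*

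*Proof.* The first bound follows from $u\le\Phi$. The second exceeds $1$ unless $t'=t+1/k\le\tau$. In that case $\ln(t'/t)\ge1/h$, and (3) gives $f(t')\ge f(\tau)e^{k(\tau-t')}\ge e^{h-kt-1}/2$. Apply Lemma 2.2. □

## 3 Sampling for Packing

We can now state the improved form of Karger's theorem.

**Theorem 3.1.** *For every matroid of positive rank and all $p,\epsilon\in(0,1)$,*
$$\Pr[\nu(M(p))\notin(1\pm\epsilon)pk]\le15(h+1)e^{h-\epsilon^2pk/2}+e^{-\epsilon^2pk/3}.$$
*In particular, for $0<\delta<1$ this probability is at most $\delta$ when*
$$\epsilon^2pk\ge2h+3\ln(30(h+1)/\delta).$$

Since $h\le\ln2m$, this implies [Kar98, Theorem 4.1], up to the rounding of packing numbers. For fixed $\delta$, the condition is $p\ge C\tau/\epsilon^2$ or weaker, because $h\ge1/2$. On the other hand, if $p<p_c$ then $\nu(M(p))=0$ with probability greater than $1/2$.

The theorem follows from an inequality that reduces to the Chernoff bound in rank one. The idea is that a sample with too few bases has a noticeable chance of losing rank when it is thinned.

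**Lemma 3.2.** *For $0<a<p<1$,*
$$\Pr[\nu(M(p))\le ak]\le\Phi(D(a\|p)).$$

*Proof.* Let $X=M(p)$, and put
$$\beta=\frac{a(1-p)}{p(1-a)},\qquad x=\beta^{-ak},\qquad y=1-\frac1x.$$
Delete each element of $X$ independently with probability $\beta$. The surviving set $A$ is distributed as $A_t$, where $e^{-t}=(1-p)/(1-a)$.

If $\nu(X)\le ak$, some quotient $Q$ of corank $j\ge1$ has $|X\cap Q|\le akj$. With probability at least $x^{-j}$ all these elements are deleted, and then $\rho(A)\ge j$. For such $X$,
$$\mathbb E[x^{\rho(A)}-1\mid X]\ge x^{-j}(x^j-1)\ge y.$$
Apply Lemma 2.1(a) over a time interval of length $v=(\ln x)/k$. Substitution gives $t-v=D(a\|p)$, which we call $D$. Therefore
$$\Pr[\nu(X)\le ak]\le\frac{\mathbb Ex^{\rho_t}-1}y\le\mathbb E\,\frac{(1+y)^{\rho_D}-1}y\le\Phi(D).$$
The last step holds because $((1+y)^\rho-1)/y$ is nondecreasing in $y$ and $y<1$. □

*Proof of Theorem 3.1.* For the lower tail, combine Lemma 3.2, Proposition 2.4 and $D((1-\epsilon)p\|p)\ge\epsilon^2p/2$. For the upper tail, apply the Chernoff bound to one sparsest quotient, which has at least $k$ elements. □

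*Remark.* Lemma 2.1(a) gives $\Phi(D)\le(1+e^{-kD})^r-1$. So Lemma 3.2 also recovers the worst-case estimate $O(re^{-kD})$ that follows from [Kar98, Theorem A.7].

## 4 Sampling Quotients

Call $X=M(p)$ *$\epsilon$-representative* if $\big||X\cap Q|-p|Q|\big|<\epsilon p|Q|$ for every nonempty quotient $Q$. Such a sample has $\nu(X)\in(1\pm\epsilon)pk$.

Throughout this section,
$$0<p,\epsilon\le\tfrac12,\qquad\sigma\in\{-1,1\},\qquad a=(1+\sigma\epsilon)p,\qquad D=D(a\|p).$$
A nonempty quotient $Q$ is *deviant* if $\sigma(|X\cap Q|-a|Q|)\ge0$. A sample is $\epsilon$-representative exactly when it has no deviant quotient for either sign.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every matroid of positive rank and $p,\epsilon\le1/2$,*
$$\Pr[\text{some quotient is deviant}]\le4\,u\big(D-C\sqrt{D/k}\big).$$

**Theorem 4.2.** *Let $p,\epsilon\le1/2$, $h>1$ and $170/\sqrt{\ln h}\le\gamma<1$. If $D\le(1-\gamma)\tau$, then*
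$$\Pr[\text{no quotient is deviant}]\le\frac{201}{\gamma\epsilon^2pk}.$$

We draw the consequences first, and prove the theorems in Sections 4.2 and 4.3.

### 4.1 The Threshold

**Corollary 4.3.** *There is an absolute constant $c>0$ such that, for every matroid of positive rank and $p,\epsilon\le1/2$,*
$$\Pr[M(p)\text{ does not span}]\le\Pr[M(p)\text{ is not }\epsilon\text{-representative}]\le8u(c\epsilon^2p).$$

*Proof.* A nonspanning sample $X$ misses the nonempty quotient $N(X)$, which gives the first inequality. If $\epsilon^2pk\ge12C^2$, then for both signs $D-C\sqrt{D/k}\ge D/2\ge\epsilon^2p/6$, and Theorem 4.1 applies. Otherwise $u(c\epsilon^2p)\ge1-c\epsilon^2pk\ge1/2$ for small enough $c$. □

**Corollary 4.4.** *Consider any sequence of matroids with $h\to\infty$, and parameters $p,\epsilon\in(0,1/2]$ that may vary along the sequence. Put $D_+=D((1+\epsilon)p\|p)$. Then*
$$\Pr[M(p)\text{ is }\epsilon\text{-representative}]\to\begin{cases}1&\text{if }\liminf D_+/\tau>1,\\0&\text{if }\limsup D_+/\tau<1.\end{cases}$$
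*If $p_c/p\to0$, then with probability tending to one,*
$$\max_{Q\ne\emptyset}\left|\frac{|M(p)\cap Q|}{p|Q|}-1\right|=(1+o(1))\sqrt{\frac{2(1-p)p_c}p}.\tag{5}$$

*Proof.* The second derivative of $D(x\|p)$ is $1/(x(1-x))$. Since $p\le1/2$, it follows that $D_+\le D((1-\epsilon)p\|p)$. The first case now follows from Theorem 4.1 and Corollary 2.5.

For the second case, note that increasing $\epsilon$ only makes it easier to be representative. If $kD_+<\sqrt h$, increase $\epsilon$ until $kD_+=\sqrt h$ or $\epsilon=1/2$. This preserves $\limsup D_+/\tau<1$. There are now two possibilities.

- If $kD_+\ge\sqrt h$, then $\epsilon^2pk\ge\sqrt h/2$. Apply Theorem 4.2 with a fixed $\gamma$.
- Otherwise $\epsilon=1/2$ and $pk\le12\sqrt h$. By Corollary 2.5 the sample spans with probability at most $6he^{24\sqrt h-h}\to0$.

For (5), we have $p_c\to0$, so $\tau/p_c\to1$. Also $D_+=(1+O(\epsilon))\epsilon^2p/(2(1-p))$. Apply the two cases with $\epsilon=(1\pm\gamma)\sqrt{2(1-p)p_c/p}$, for each fixed $\gamma\in(0,1)$. □

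*Remark.* The lower bound needs a hypothesis on $h$. Take the uniform matroid with $r\to\infty$ and $m/r\to\infty$, so that $\tau\sim r/m$ and $h\to1$. Its nonempty quotients omit fewer than $r$ elements. For fixed $\epsilon<1/4$, the sample with $p=2\tau/\epsilon$ is therefore $\epsilon$-representative with probability tending to one. Yet $D_+\le4\epsilon\tau$.

*Remark.* In a direct sum of equal parallel classes, every nonempty quotient is sparsest. A deviant quotient with $\sigma=-1$ then forces $\nu\le(1-\epsilon)pk$. Theorem 4.2 thus shows that the coefficient $2$ of $h$ in Theorem 3.1 cannot be lowered.

### 4.2 Proof of Theorem 4.1

For a set $Q$, let $P_Q$ be the law that includes elements independently, with probability $a$ inside $Q$ and $p$ outside. Let $L_Q=P_Q/P_\emptyset$, and put $\theta=\ln\frac{a(1-p)}{p(1-a)}$, which has sign $\sigma$. Then
$$\ln L_Q(X)=\theta(|X\cap Q|-a|Q|)+D|Q|.\tag{6}$$

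A matroid of small rank can still have very many quotients, so we do not count them. We bound the expected maximum of $L_Q$, known in information theory as the Shtarkov sum. The next lemma plays the role of the Gaussian bound on the Wills functional [Vit96].

**Lemma 4.5.** *Let $\mathcal Q$ be a nonempty family of subsets of an $n$-element set, with VC dimension at most $d$. If $Dn\ge d\ge1$, then*
$$\mathbb E_{P_\emptyset}\max_{Q\in\mathcal Q}L_Q\le\exp(C_1\sqrt{dDn}),$$
*where $C_1\ge1$ is an absolute constant.*

*Proof.* Put $w=Dn/d\ge1$. We must prove a bound of $\exp(O(d\sqrt w))$.

First suppose $\epsilon\ge1/(2\sqrt w)$. Put $\delta=\epsilon p$, and generate $P_Q$ as follows. Choose a set $R$ containing each element independently with probability $\delta$. Include an element of $R$ exactly when its probability under $P_Q$ is the larger of $a$ and $p$. Include each other element with probability $\min(a,p)/(1-\delta)$.

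Given $R$, the resulting law depends only on $Q\cap R$. Bounding a maximum by a sum over these traces gives
$$\mathbb E\max_QL_Q=\sum_X\max_QP_Q(X)\le\mathbb E\,|\{Q\cap R:Q\in\mathcal Q\}|\le\sum_{i\le d}\binom ni\delta^i.$$
Now $\delta n\le3Dn/\epsilon\le6w^{3/2}d$. By (2), the last sum is at most $(6ew^{3/2})^d$, which suffices.

Next suppose $\epsilon<1/(2\sqrt w)$. Rewrite (6) as
$$\ln L_Q=\theta(|X\cap Q|-p|Q|)-\psi|Q|,\qquad\psi=D(p\|a).$$
Taylor expansion gives $|\theta|=O(\epsilon)$, $\theta^2p=O(D)$ and $\psi=(1+O(\epsilon))\theta^2p(1-p)/2$.

Divide $\mathcal Q$ into at most $Dn+1$ groups, each having sizes in an interval $[q,q+1/D)$ with $q\le n$. For one group, let $Z=\max_Q\sigma(|X\cap Q|-p|Q|)$. Symmetrization, the VC bound and Jensen's inequality give $0\le\mathbb EZ=O(\sqrt{dpn})$. Lemma 1.3 with $t=|\theta|$ gives, for this group,
$$\begin{aligned}\ln\mathbb E\max_QL_Q&\le O(|\theta|\,\mathbb EZ)+(1+O(\epsilon))\tfrac12\theta^2p(1-p)(q+1/D)-\psi q\\&=O(\sqrt{dDn}+\epsilon Dn+1)=O(d\sqrt w).\end{aligned}$$
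Summing over the groups costs a factor $wd+1=\exp(O(d\sqrt w))$. □

*Proof of Theorem 4.1.* We use the idea behind Karger's contraction argument: a fixed quotient has a known chance of surviving a random contraction. Put $v=2C_1\sqrt{D/k}$ and $C=2C_1+3$. We may assume $v\le D$, since otherwise the claimed bound equals $4$. In particular $kD\ge1$.

Let $A=A_D$ be independent of $X$, and let $\mathcal Q_A$ be the family of nonempty quotients disjoint from $A$. A deviant quotient $Q$ has $L_Q(X)\ge e^{D|Q|}$ by (6), and lies in $\mathcal Q_A$ with probability $e^{-D|Q|}$. Taking an empty maximum to be zero, we get
$$\Pr[\text{some quotient is deviant}]\le\mathbb E_A\,\mathbb E_X\max_{Q\in\mathcal Q_A}L_Q(X).\tag{7}$$

The members of $\mathcal Q_A$ are subsets of $N(A)$, and there are none if $\rho(A)=0$. Suppose they shatter a set $S$. Then each $e\in S$ lies outside some closed set containing $A\cup(S-e)$. So $S$ is independent in $M/A$, and the VC dimension is at most $\rho(A)$.

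By (1), $Dn(A)\ge\rho(A)$ and $\sqrt{\rho(A)Dn(A)}\le n(A)\sqrt{D/k}$. Lemmas 4.5 and 2.1(b) therefore bound (7) by
$$\mathbb E\left[\mathbf 1_{\rho_D>0}\exp(vn_D/2)\right]\le\Phi(D-v).$$
Finish with the second bound of Proposition 2.4, using $2+\ln(kD+1)\le3\sqrt{kD}$. □

### 4.3 Proof of Theorem 4.2

We plant a deviation on a random quotient, and show that the resulting sample carries too little information to locate that quotient. The sample then has many different explanations. Their union is a quotient whose expected deviation is so large that it persists when the planting is undone. Resampling from a posterior distribution also appears in proofs of the spread lemma [MNSZ22].

Put
$$a_0=p+(1+\gamma/50)(a-p),\qquad a_1=p+(1+\gamma/100)(a-p),\qquad D_0=D(a_0\|p).$$
For $x$ between $p$ and $a_0$ we have $x(1-x)\ge p/5$. Hence
$$(x-p)\frac d{dx}D(x\|p)\le\frac{5(x-p)^2}p\le15D(x\|p).$$
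It follows that $D_0\le(1+\gamma/50)^{15}D\le(1-\gamma/2)\tau$.

Let $A=A_\tau$ and $Q=N(A)$, which may be empty. Put $q=\mathbb E|Q|$; by (1), $q\ge k/2$. Given $A$, form the *planted sample* $X^*$ by including elements independently, with probability $a_0$ in $Q$ and $p$ outside $Q$. Define
$$\mu_e=\Pr[e\in Q\mid X^*].$$
As usual, $0\ln(1/0)=0$.

**Lemma 4.6.** $\mathbb E\sum_e\mu_e\ln(1/\mu_e)\ge\gamma q(\ln h)/48$.

*Proof.* Let
$$K=\{e:\mu_e>h^{-1/2}\},\qquad W=K\cup Q,\qquad q'=\mathbb E|Q-K|.$$
Since $\mathbb E\sum_e\mu_e=q$, we have $\mathbb E|K|\le q\sqrt h$, so $\mathbb E|W|\le2q\sqrt h$. Also $q'=\mathbb E\sum_{e\notin K}\mu_e$. The quantity in the lemma is thus at least $q'(\ln h)/2$, and it suffices to prove $q'\ge\gamma q/24$.

Let $A'_t$ be a fresh arrival process. Put $B_t=A'_t-W$ and $B=B_{6\tau}$. We first bound $n(B)$, by an argument like the sampling lemma of [KKT95]. Lemma 2.2 gives $f(3\tau)\le1$. Deleting an element raises the corank by at most one, so
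$$\mathbb E\rho(B_{3\tau})\le1+3\tau\,\mathbb E|W|.$$
During $[3\tau,6\tau]$ the corank of $B_t$ drops at rate $|N(B_t)-W|\ge|N(B)-W|$. Therefore $3\tau\,\mathbb E|N(B)-W|\le\mathbb E\rho(B_{3\tau})$, and
$$\mathbb En(B)\le2\mathbb E|W|+\frac1{3\tau}\le5q\sqrt h.\tag{8}$$

We now estimate the mutual information $I(A;B)$ from both sides. Mutual information is at most the expected divergence of the conditional law from any fixed reference law. Comparing $X^*$ with $M(p)$ gives $I(A;X^*)\le D_0q$.

Given $X^*$, the set $K$ is known, and we compare $B$ with $A'_{6\tau}-K$. Each element of $Q-K$ is forced to be absent from $B$, and contributes $6\tau$ to the divergence. The chain rule gives
$$I(A;B)\le I(A;X^*)+I(A;B\mid X^*)\le D_0q+6\tau q'.\tag{9}$$

For the other direction, fix $B$ and let $\widetilde A$ be an independent copy of $A$. There is a set $J\subseteq\widetilde A\cap N(B)$ with $|J|\le\rho(B)$ and $\operatorname{cl}(J\cup B)=\operatorname{cl}(\widetilde A\cup B)$. For a specified $J$ to have this property, $\widetilde A$ must contain $J$ and miss $N(J\cup B)$. These two sets are disjoint, so the probability is at most $\tau^{|J|}e^{-\tau n(J\cup B)}$. By (2) with $z=h$, and then (1),
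$$\mathbb E_{\widetilde A}\,e^{\tau n(\widetilde A\cup B)}\le\sum_{i\le\rho(B)}\binom{n(B)}i\tau^i\le(eh)^{n(B)/k}.$$
For the actual $A$ we have $B\subseteq\operatorname{cl}A$, so $n(A\cup B)=|Q|$. Apply entropy duality to the law of $A$ given $B$, with $g(A)=\tau n(A\cup B)$. Averaging over $B$ gives
$$I(A;B)\ge\tau q-\frac{\ln(eh)}k\,\mathbb En(B).\tag{10}$$

Combining (8)–(10) and dividing by $\tau q$,
$$\frac{6q'}q\ge1-\frac{D_0}\tau-\frac{5\ln(eh)}{\sqrt h}\ge\frac\gamma4.$$
The last step uses $D_0\le(1-\gamma/2)\tau$ and $170/\sqrt{\ln h}\le\gamma<1$. □

For a real number $b$ and a set $S$, define
$$Y_b(S)=\max_U\sigma(|S\cap U|-b|U|),$$
where $U$ ranges over all quotients, including the empty one. Put $y(b)=\mathbb EY_b(M(p))$. This expectation refers to the ordinary sample, with no planting.

**Lemma 4.7.** $y(a_1)\ge\epsilon pk$.

*Proof.* Choose an integer $j\ge2$ with probability $1/(j(j-1))$. Given $X^*$, draw $j$ independent quotients from the conditional law of $Q$. Their union $U$ is a quotient, and
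$$\Pr[e\in U\mid X^*]=\sum_{j\ge2}\frac{1-(1-\mu_e)^j}{j(j-1)}=\mu_e(1-\ln\mu_e).$$
Write $X^*_e$ for the indicator of $e\in X^*$. Testing the maximum in $Y_{a_1}$ on $U$ gives
$$\mathbb EY_{a_1}(X^*)\ge|a_0-a_1|\,\mathbb E\sum_e\mu_e(1-\ln\mu_e)+\sigma\,\mathbb E\sum_{e\in Q}(1-\ln\mu_e)(X^*_e-a_0).\tag{11}$$
In the last term we replaced a factor $\mu_e$ by $\mathbf 1_{e\in Q}$, which has the same conditional expectation given $X^*$.

To bound that term, condition on $A$, with $e\in Q$, and on all coordinates of $X^*$ except $e$. Then $X^*_e$ has mean $a_0$. The posterior $\mu_e$ takes one of two positive values $\mu^0,\mu^1$, according to $X^*_e$.

By Bayes' rule, either both values are $1$, or their log odds differ by $\theta_0=\int_p^{a_0}\frac{dx}{x(1-x)}$. In either case $|\ln\mu^1-\ln\mu^0|\le|\theta_0|$. The conditional expectation of the summand therefore has absolute value at most
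$$a_0(1-a_0)|\theta_0|\le2|a_0-p|.$$
Here we used $a_0(1-a_0)\le2x(1-x)$ for $x$ between $p$ and $a_0$. So the last term of (11) is at least $-2|a_0-p|q$.

We can couple $X^*$ with $M(p)$ so that they differ in $|a_0-p|q$ elements on average. Changing one element changes $Y_{a_1}$ by at most one. With Lemma 4.6, this gives
$$y(a_1)\ge\frac{\gamma\epsilon p}{100}\cdot\frac{\gamma q\ln h}{48}-3|a_0-p|q\ge\epsilon pq\left(\frac{\gamma^2\ln h}{4800}-4\right)\ge2\epsilon pq\ge\epsilon pk.\qquad\square$$

*Proof of Theorem 4.2.* It remains to turn a large expectation into a high probability. Let $X=M(p)$, and let $b$ lie between $a$ and $a_1$. The function $y$ is monotone and piecewise linear, and $y(b)\ge y(a_1)$ on this interval. Let $U^*$ attain the maximum in $Y_b(X)$. For all but finitely many $b$, we have $|y'(b)|=\mathbb E|U^*|$.

Resampling $e$ lowers $Y_b$ by at most one. It can do so only if $e\in U^*$ and $\sigma\mathbf 1_{e\in X}$ decreases. Efron–Stein therefore bounds the variance by $p\,\mathbb E|U^*|$ if $\sigma=-1$, and by $\mathbb E|X\cap U^*|=y(b)+b\,\mathbb E|U^*|$ if $\sigma=1$. In both cases
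$$\operatorname{Var}Y_b\le y(b)+2p|y'(b)|.$$

If no quotient is deviant, then $Y_b=0$. Chebyshev's inequality gives
$$\Pr[\text{no quotient is deviant}]\le\frac1{y(b)}+\frac{2p|y'(b)|}{y(b)^2}.$$
Average over the interval, whose length is $\gamma\epsilon p/100$. Since $\int|y'|/y^2\le1/y(a_1)$, Lemma 4.7 bounds the average by
$$\frac1{y(a_1)}\left(1+\frac{200}{\gamma\epsilon}\right)\le\frac{201}{\gamma\epsilon^2pk}.\qquad\square$$

## 5 Applications

### 5.1 The Graphic Matroid

**Corollary 5.1.** *Consider connected multigraphs with minimum cut $\lambda$ and median connectivity threshold $p_c$. Suppose that $\lambda p_c\to\infty$, $p\le1/2$ and $p_c/p\to0$. Keep each edge independently with probability $p$ and give it weight $1/p$. With probability tending to one, the largest relative error of a cut is*
$$(1+o(1))\sqrt{2(1-p)p_c/p}.$$

*Proof.* Every cut is a quotient of the graphic matroid. Every nonempty quotient consists of the edges between the parts of a partition into connected vertex sets. Its indicator is half the sum of the indicators of the cuts around those parts. Hence the largest relative error over quotients equals that over cuts.

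The same description gives $k\ge\lambda/2$, so $h\ge\lambda p_c/2\to\infty$. Apply (5). □

### 5.2 Choosing the Sampling Probability

The threshold $\tau$ can be bounded combinatorially. Let $T$ be the first time at which $A_t$ spans, and let $d_j$ be the smallest size of a quotient of corank $j$. The process spends expected time at most $1/d_j$ at corank $j$. By Markov's inequality,
$$\tau\le2\,\mathbb ET\le2\sum_{j=1}^r\frac1{d_j}.$$
The estimate $d_j\ge kj$ turns this into the familiar logarithm. In a finite projective geometry, however, $d_j\ge m/2$ and $k\le m/r$, so $h\le4$ in every rank.

One can also choose $p$ without knowing $\tau$ or $k$, by waiting for a single basis to appear.

**Corollary 5.2.** *Let $\epsilon\le1/2$, let $j$ be a positive integer, and let $c$ be the constant of Corollary 4.3. Observe $T$ once, and set $p=jT/(c\epsilon^2)$, replacing $p$ by $1$ if it exceeds $1/2$. A fresh sample $M(p)$ is $\epsilon$-representative with probability at least $1-8/(j+1)$.*

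*Proof.* The set $A_{jt}$ is distributed as a union of $j$ independent copies of $A_t$, so $u(jt)\le u(t)^j$. Since $u$ is the continuous survival function of $T$, the variable $u(T)$ is uniform on $(0,1)$. Corollary 4.3 bounds the failure probability by $8\,\mathbb Eu(T)^j=8/(j+1)$. □

## 6 Conclusion

For fixed accuracy and confidence, the spanning threshold determines the sampling probability needed to preserve the packing number, up to a constant factor. When $h\to\infty$ and $p,\epsilon\le1/2$, it also determines the threshold for preserving all quotients, up to a factor $1+o(1)$.

Two questions remain open. For the packing number alone, our bounds for an individual matroid differ by a factor of order $1/\epsilon^2$. What further parameter decides where the threshold lies in that range? Second, can the logarithmic loss in Proposition 2.4 be replaced by a constant? That would confine the appearance of the first basis to a time window of width $O(1/k)$ in every matroid.
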